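\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Worst-Case Risk under Global--Local Priors with Unknown Variances:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global-local priors yield minimax estimators of sparse normal means when the error variance is known. Bandyopadhyay and Ghosh stated that the minimax rate $q_n\log(n/q_n)$ persists when each variance has its own exponential or inverse gamma prior. We show that both statements are false and find the true rates. A short argument gives the rate $q_n\log^2(n/q_n)$, with its exact constant, for a class of priors containing the exponential. It proves in full the main theorem of the authors' revised version. We then recover the rate originally stated, over all nearly black vectors, by estimating the scale of the exponential prior from the data, and show that some such pooling is necessary.
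\end{abstract}

\section{Introduction}

Global-local priors, of which the horseshoe of \citet{carvalho2010} is the best known, are a standard tool for estimating many normal means of which few are nonzero. Each mean has a centered normal prior whose variance contains two factors. A small global factor suppresses the noise, and a heavy tailed local factor allows a large observation to escape shrinkage. With $n$ means, at most $q_n$ of them nonzero, the benchmark under squared error loss is the minimax rate $q_n\log(n/q_n)$ of \citet{donoho1992}.

For a known variance, posterior means attaining this rate are studied by \citet{vanderpas2014}, \citet{vanderpas2016} and \citet{ghosh2017}, and finer expansions are given by \citet{han2026}. A common unknown variance is treated by \citet{wakayama2026} and, with non-Bayesian estimators, by \citet{comminges2021}.

\citet{bg1}, hereafter BG1, give each coordinate its own unknown variance. Their main result, Theorem 2.1, asserts the minimax rate under an exponential prior on the variances, and their Theorem 3.1 asserts it under an inverse gamma prior. The revised version \citep{bg2}, hereafter BG2, uses a generalized inverse Gaussian prior. Its main result, Theorem 1, is the weaker upper bound $O(q_n\log^2(n/q_n))$.

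\emph{The main theorem of BG1 cannot be proved as stated, because it is false.} We show that it fails for every local prior that it allows, even when all true variances equal one. We prove instead the corrected theorem, with its exact constant. This contains Theorem 1 of BG2 at full strength and shows that the additional logarithm there cannot be removed. We also obtain the conclusion of BG1, with no restriction on the size of the signals, once the scale of the variance prior is estimated.

The simplification is as follows. BG1 and BG2 split the shrinkage factor $\kappa$ at a fixed level. Each side then requires a lemma on a ratio of integrals, and one of these involves incomplete gamma functions. We split at $\kappa=t/|x|$, where $x$ is the observation and $t$ is the bound that we want for the shrinkage $\kappa|x|$. One side is then at most $t$ by definition. The other needs only a crude lower bound on the marginal density. No change of variables, integration by parts or explicit posterior density is needed, and the constant comes out sharp.

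Sections~\ref{sec:exp} and~\ref{sec:ig} state the results for priors of exponential type and for the inverse gamma prior. Sections~\ref{sec:pexp} and~\ref{sec:pig} contain the lemmas and proofs, which are self-contained. Section~\ref{sec:final} has some closing remarks.

\section{The Results: Exponential prior}\label{sec:exp}

The working model is, independently for $i=1,\ldots,n$,
\begin{enumerate}
\item[(i)] $X_i\mid\theta_i,\sigma_i^2\sim \mathrm N(\theta_i,\sigma_i^2)$;
\item[(ii)] $\theta_i\mid\sigma_i^2,\lambda_i^2\sim \mathrm N(0,\sigma_i^2\lambda_i^2\tau^2)$;
\item[(iii)] $\lambda_i^2$ has the probability density $Ku^{-a-1}L(u)$ on $u>0$, where $a>0$, $0<L\le M<\infty$ and $\liminf_{u\to\infty}L(u)>0$;
\item[(iv)] $\sigma_i^2$ is independent of $\lambda_i^2$ and has a fixed proper prior $\Pi$.
\end{enumerate}
The assumptions on $L$ in either BG1 or BG2 imply (iii). The horseshoe has $a=1/2$. With $\kappa_i=(1+\lambda_i^2\tau^2)^{-1}$, the posterior mean of $\theta_i$ is
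\[
\hat\theta_i=T(X_i),\qquad T(x)=x\,\E(1-\kappa_i\mid X_i=x).
\]

The prior $\Pi$ enters only through the marginal density of the error $X_i-\theta_i$. We suppose that this density is finite at zero, and write $f$ for its multiple with $f(0)=1$. As a scale mixture of centered normal densities, $f$ is positive, even and decreasing in $|y|$. Call $\Pi$ \emph{of exponential type} $\gamma>0$ if
\begin{equation}\label{eq:type}
y^{-1}\log f(y)\to-\gamma\qquad\text{as }y\to\infty.
\end{equation}
The exponential prior of BG1, which has mean $2$, gives the Laplace kernel $f(y)=e^{-|y|}$, so $\gamma=1$. The prior of BG2 has density proportional to $v^{-1}\exp\{-gv/2-h/(2v)\}$ with $g,h>0$. By the inverse Gaussian integral it gives $f(y)\propto(y^2+h)^{-1/2}\exp\{-\sqrt{g(y^2+h)}\}$, so $\gamma=\sqrt g$.

The data are generated as $X_i=\theta_{0i}+e_i$, with independent $e_i\sim \mathrm N(0,\sigma_{0i}^2)$ and $0<\sigma_{0i}^2\le S$. Here $S$ is fixed and unknown. We write $\E_0$ for expectation under this law. Let $L_0(q_n)$ be the set of vectors with at most $q_n$ nonzero entries, where the integers $q_n\ge1$ satisfy $q_n=o(n)$. Put
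\[
\ell_n=\log(n/q_n),\qquad
R_n(\hat\theta)=\sup_{\theta_0\in L_0(q_n)}\sum_{i=1}^n\E_0(\hat\theta_i-\theta_{0i})^2 .
\]
The tuning parameter is
\begin{equation}\label{eq:tau}
\tau=\tau_n=(q_n/n)^{r+o(1)}\qquad\text{for some fixed }r>0,
\end{equation}
and the upper bounds will require
\begin{equation}\label{eq:r}
4r\min(a,1)>1 .
\end{equation}
Our first theorem determines the worst-case risk.

\begin{theorem}\label{thm:main}
Assume \textnormal{(i)--(iv)}, \eqref{eq:type} and \eqref{eq:tau}. Then
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\frac{R_n(\hat\theta)}{q_n\ell_n^2}\ge\Big(\frac{2ar}{\gamma}\Big)^2 .
\end{equation}
If \eqref{eq:r} holds as well, then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac{R_n(\hat\theta)}{q_n\ell_n^2}=\Big(\frac{2ar}{\gamma}\Big)^2 .
\end{equation}
In that case the zero means contribute $o(q_n)$ to the risk, uniformly over $L_0(q_n)$. Also, for each fixed $B$, the risk is $O(q_n\ell_n)$ uniformly over those $\theta_0\in L_0(q_n)$ with $\max_i\theta_{0i}^2\le B\ell_n$.
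\end{theorem}

Theorem 2.1 of BG1 asserts that $R_n(\hat\theta)=O(q_n\ell_n)$ for the exponential prior with $\tau_n=(q_n/n)^{1+\epsilon_n}\ell_n$ and $\epsilon_n\to0$. This is the case $r=\gamma=1$, so \eqref{eq:lower} refutes it for every $a>0$. For the horseshoe the true risk is $(1+o(1))q_n\ell_n^2$. The argument of BG1 breaks down where it applies a bound of the form $\tau_n^{-2a}e^{-c|x|}$ at $|x|$ of order $\ell_n^{1/2}$, a range in which that bound diverges.

BG2 takes $\tau_n=(q_n/n)^{1/(2\eta)}$ with $0<\eta<\min(a,1)$, for which \eqref{eq:r} always holds. Thus Theorem~\ref{thm:main} contains both assertions of Theorem 1 of BG2: a total risk $O(q_n\ell_n^2)$, and a contribution $o(q_n\ell_n)$ from the zero means. Its last sentence recovers Remark 2 of BG2.

The second theorem restores the minimax rate on all of $L_0(q_n)$. Let $T$ correspond to the exponential prior with mean $2$. By scaling, the posterior mean under the exponential prior with mean $2b^2$ is $bT(x/b)$. We estimate $b$ from the data.

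\begin{theorem}\label{thm:repair}
Assume \textnormal{(iii)}, \eqref{eq:tau} and \eqref{eq:r}, and fix $0<\rho<2r\min(a,1)-1/2$. Let $W$ be the $(2q_n)$th largest of $|X_1|,\ldots,|X_n|$, and put
\[
b=\frac{W}{\rho\,\ell_n},\qquad \tilde\theta_i=b\,T(X_i/b).
\]
Then $R_n(\tilde\theta)\le CSq_n\ell_n$ for all large $n$, where $C$ depends only on $a$, $L$, $r$ and $\rho$.
\end{theorem}

For example, one may use the horseshoe, the $\tau_n$ of BG1 and $\rho=1/4$. The estimator $\tilde\theta$ does not involve $S$, but it pools the coordinates through $W$. The third theorem shows that pooling is necessary. In particular, no other choice of the priors in (iii) and (iv), or of a deterministic $\tau_n$, would make the assertion of BG1 true.

\begin{theorem}\label{thm:pool}
There is no sequence of measurable functions $T_n$ such that the estimator $(T_n(X_1),\ldots,T_n(X_n))$ has $R_n=O(q_n\ell_n)$ for every fixed common variance $\sigma_{0i}^2=v>0$. This holds even if the implied constant may depend on $v$.
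\end{theorem}

\section{The Results: Inverse Gamma prior}\label{sec:ig}

We keep (i)--(iii), and let $\Pi$ have density proportional to $v^{-\alpha-1}e^{-\beta/v}$ with $\alpha,\beta>0$. Then
\[
f(y)=\{1+y^2/(2\beta)\}^{-\alpha-1/2}.
\]
The risk now exceeds the minimax rate by a power of $n/q_n$.

\begin{theorem}\label{thm:ig}
Assume $\alpha>a+1$, \eqref{eq:tau} and \eqref{eq:r}. There are constants $c,C>0$ such that, for all large $n$,
\[
c\,q_n\tau_n^{-2a/(\alpha-a)}\le R_n(\hat\theta)\le C\,q_n\tau_n^{-2a/(\alpha-a)} .
\]
\end{theorem}

Theorem 3.1 of BG1 asserts a risk $O(q_n\ell_n)$ when $a+1<\alpha<a+2$ and $r=1/(2\eta)$ with $0<\eta<\min(a,1/2)$. Theorem~\ref{thm:ig} covers all these cases, and the risk is in fact $q_n(n/q_n)^{a/\{\eta(\alpha-a)\}+o(1)}$.

\section{Proofs: Exponential prior}\label{sec:pexp}

We drop the index $i$ from $\lambda_i$ and $\kappa_i$, and use $\E$ and $\PP$ for the working model. Positive constants $c$ and $C$ may change from line to line, but do not depend on $x$, $\tau$ or $n$. Since $\tau_n\to0$, we may suppose that $\tau\le\tau_0$, where $\tau_0\le1$ is chosen so that $L$ is bounded away from zero on $[\tau_0^{-2},\infty)$.

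Given $\kappa$, the density of the observation is a fixed multiple of $\kappa^{1/2}f(\kappa^{1/2}x)$. Hence, for any nonnegative function $H$ of $\lambda^2$,
\begin{equation}\label{eq:bayes}
\E(H\mid x)=\frac{\E[H\kappa^{1/2}f(\kappa^{1/2}x)]}{D(x)},\qquad D(x)=\E[\kappa^{1/2}f(\kappa^{1/2}x)].
\end{equation}

We use two lemmas, neither of which requires \eqref{eq:type}. The first halves of the two lemmas are a familiar estimate; see \citet{ghosh2016} and Lemma 4.1 of BG1. The range of $\lambda^2$ used for \eqref{eq:D2} also appears in Lemma 5.2 of BG1. The simplification lies in \eqref{eq:large}.

\begin{lemma}\label{lem:D}
We have
\begin{align}
D(x)&\ge cf(x)&&\text{for all }x,\label{eq:D1}\\
D(x)&\ge c\,\tau^{2a}|x|^{-2a-1}&&\text{for }|x|\ge1.\label{eq:D2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:D1}, use $f(\kappa^{1/2}x)\ge f(x)$ and $\kappa\ge(1+\lambda^2)^{-1}$. For \eqref{eq:D2}, keep only the event $x^2\le\lambda^2\tau^2\le2x^2$, which has probability at least $c(\tau^2/x^2)^a$ by (iii). On it $1/(3x^2)\le\kappa\le1/x^2$, so $\kappa^{1/2}f(\kappa^{1/2}x)\ge f(1)/(\sqrt3\,|x|)$.
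\end{proof}

\begin{lemma}\label{lem:T}
Let $0<\xi<\min(a,1)$. There is a constant $C$ such that, for all $x$ and all $t\ge1$,
\begin{align}
|T(x)|&\le C\tau^{2\xi}\,|x|/f(x),\label{eq:small}\\
|x-T(x)|&\le t+C\tau^{-2a}\sup_{y\ge t}y^{4a+4}f(y).\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
As $T$ is odd, take $x>0$. Since $\kappa\le1$ and $f\le1$, \eqref{eq:bayes} and \eqref{eq:D1} give
\begin{equation}\label{eq:dom}
\E(H\mid x)\le C\,\E(H)/f(x).
\end{equation}
Take $H=1-\kappa\le\min(1,\lambda^2\tau^2)\le(\lambda^2\tau^2)^\xi$. As $\E\lambda^{2\xi}<\infty$ by (iii), this proves \eqref{eq:small}.

Next,
\[
0\le x-T(x)=\E(\kappa x\mid x)\le t+x\,\PP(\kappa x>t\mid x).
\]
The last term vanishes if $x\le t$. Otherwise put $y=(tx)^{1/2}$, so that $y\ge t$ and $1\le x\le y^2$. The event $\kappa x>t$ is the event $\kappa^{1/2}x>y$. Hence \eqref{eq:bayes} and \eqref{eq:D2} give
\[
x\,\PP(\kappa x>t\mid x)\le\frac{xf(y)}{D(x)}\le C\tau^{-2a}x^{2a+2}f(y)\le C\tau^{-2a}y^{4a+4}f(y).\qedhere
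\]
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:main}}}]
Define $t_n$ by $e^{-\gamma t_n}=\tau_n^{2a}$, so that $t_n\sim(2ar/\gamma)\ell_n\to\infty$. Fix $0<\delta<1/4$.

\emph{Upper bound.} By \eqref{eq:r}, we can choose $\xi<\min(a,1)$ with $4r\xi>1$. By \eqref{eq:type}, $1/f(x)\le Ce^{2\gamma|x|}$, so $\E_0[e_i^2/f(e_i)^2]$ is bounded uniformly over $\sigma_{0i}^2\le S$. Squaring \eqref{eq:small} therefore gives
\begin{equation}\label{eq:null}
\sum_{i:\theta_{0i}=0}\E_0\hat\theta_i^2\le Cn\tau_n^{4\xi}=Cq_n(q_n/n)^{4r\xi-1+o(1)}=o(q_n).
\end{equation}
Again by \eqref{eq:type}, $y^{4a+4}f(y)\le e^{-\gamma y/(1+\delta)}$ for all large $y$. So \eqref{eq:large} with $t=(1+\delta)t_n$ gives, for large $n$,
\begin{equation}\label{eq:shift}
\sup_x|x-T(x)|\le(1+\delta)t_n+C.
\end{equation}
Each nonzero mean thus has root mean squared error at most $S^{1/2}+(1+\delta)t_n+C$, whatever its size. Hence
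\[
R_n(\hat\theta)\le(1+\delta+o(1))^2q_nt_n^2 .
\]

\emph{Lower bound.} Here \eqref{eq:r} is not used. We have $1-\kappa\le\delta+I_{[\lambda^2\tau_n^2>\delta]}$, and $\PP(\lambda^2\tau_n^2>\delta)\le C\delta^{-a}\tau_n^{2a}$ by (iii). So \eqref{eq:dom} and \eqref{eq:type} give, for large $n$ and all $|x|\le(1-\delta)t_n$,
\[
\E(1-\kappa\mid x)\le\delta+\frac{C\delta^{-a}e^{-\gamma t_n}}{f((1-\delta)t_n)}\le2\delta .
\]
Let $q_n$ of the means equal $(1-2\delta)t_n$, and let the others be zero. For each nonzero mean, the event $|e_i|\le\delta t_n$ has probability at least $1-S/(\delta t_n)^2$. On it $|X_i|\le(1-\delta)t_n$, so $|\hat\theta_i|\le2\delta t_n$. Hence
\[
R_n(\hat\theta)\ge(1-o(1))(1-4\delta)^2q_nt_n^2 .
\]
Letting $\delta\downarrow0$ proves \eqref{eq:lower} and \eqref{eq:exact}.

Finally, $\hat\theta_i$ lies between $0$ and $X_i$, so $(\hat\theta_i-\theta_{0i})^2\le\theta_{0i}^2+e_i^2$. If $\max_i\theta_{0i}^2\le B\ell_n$, this and \eqref{eq:null} bound the risk by $q_n(B\ell_n+S)+o(q_n)$.
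\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:repair}}}]
For large $n$, $b$ is defined and almost surely positive. The bounds \eqref{eq:small} and \eqref{eq:shift} hold for every $x$, so they apply at $x=X_i/b$ although $b$ is random. Choose $\xi<\min(a,1)$ with $4r\xi-2\rho>1$. Let
\[
J=\{i:\theta_{0i}\ne0\text{ or }|X_i|>W\},
\]
a set with at most $3q_n$ elements.

If $i\notin J$, then $X_i=e_i$ and $|X_i|/b\le\rho\ell_n$. By \eqref{eq:small} with $f(x)=e^{-|x|}$, we get $|\tilde\theta_i|\le C\tau_n^{2\xi}(n/q_n)^\rho|e_i|$. Thus
\[
\E_0\sum_{i\notin J}(\tilde\theta_i-\theta_{0i})^2\le CSn(q_n/n)^{4r\xi-2\rho+o(1)}=S\,o(q_n).
\]

For every $i$, \eqref{eq:shift} gives $|\tilde\theta_i-X_i|\le Cb\ell_n\le CW$. Let $V$ be the sum of the $3q_n$ largest of $e_1^2,\ldots,e_n^2$. At least $q_n$ of the $2q_n$ largest $|X_i|$ belong to zero means, so $q_nW^2\le V$. Therefore
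\[
\sum_{i\in J}(\tilde\theta_i-\theta_{0i})^2\le2\sum_{i\in J}e_i^2+Cq_nW^2\le CV .
\]
The inequality $z\le\ell_n+\exp(z-\ell_n)$, applied at $z=e_i^2/(4S)$, yields
\[
\frac{\E_0V}{4S}\le3q_n\ell_n+\frac{q_n}{n}\sum_{i=1}^n\E_0\exp\{e_i^2/(4S)\}\le3q_n\ell_n+\sqrt2\,q_n .
\]
The last three displays prove the theorem.
\end{proof}

The next proof is a two-point argument in the manner of \citet{brown1996}. \citet{cai2008} used such arguments to show that coordinatewise rules cannot adapt to unknown smoothness.

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:pool}}}]
Suppose that such $T_n$ exist. Let $\phi_{\mu,v}$ denote the $\mathrm N(\mu,v)$ density, and fix $v\ge3$. The risk bound at $\theta_0=0$ and variance $v$ says that $\int T_n^2\phi_{0,v}=O(\ell_ne^{-\ell_n})$. Put $\mu=(v\ell_n)^{1/2}$. Maximizing over $x$ gives
\[
\frac{\phi_{\mu,1}(x)}{\phi_{0,v}(x)}\le v^{1/2}\exp\Big\{\frac{\mu^2}{2(v-1)}\Big\}\le v^{1/2}e^{3\ell_n/4}.
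\]
So $\int T_n^2\phi_{\mu,1}\to0$, and hence $\int(T_n-\mu)^2\phi_{\mu,1}\sim v\ell_n$. Taking $q_n$ means equal to $\mu$ shows that $\liminf R_n/(q_n\ell_n)\ge v$ at unit variance. As $v$ is arbitrarily large, this contradicts the risk bound at unit variance.
\end{proof}

\section{Proofs: Inverse Gamma prior}\label{sec:pig}

Lemmas~\ref{lem:D} and~\ref{lem:T} remain valid. One further estimate is needed to identify the exact power of $\tau_n$.

\begin{lemma}\label{lem:ig}
Let $\alpha>a+1$. For $x>0$ and $k\in\{0,1\}$,
\[
\E\big[\kappa^{k+1/2}f(\kappa^{1/2}x)I_{[\kappa<1/2]}\big]\le C\tau^{2a}x^{-2a-2k-1}.
\]
\end{lemma}

\begin{proof}
If $\kappa<1/2$, then $(2\lambda^2\tau^2)^{-1}\le\kappa\le(\lambda^2\tau^2)^{-1}$. So the left side is at most
\[
KM\int_0^\infty(u\tau^2)^{-k-1/2}f\Big(\frac{x}{\sqrt{2u\tau^2}}\Big)u^{-a-1}\,du
=C\tau^{2a}x^{-2a-2k-1}\int_0^\infty y^{2a+2k}f(y)\,dy,
\]
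where $y=x/\sqrt{2u\tau^2}$. The last integral is finite because $\alpha>a+k$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:ig}}}]
Put $p=2(\alpha-a)>2$, and now define $t_n$ by $t_n^{-p}=\tau_n^{2a}$. Then $t_n\to\infty$, and we must show that $R_n(\hat\theta)$ is of order $q_nt_n^2$. Note that $f(x)$ is of order $x^{-2\alpha-1}$ for $x\ge1$.

\emph{Upper bound.} Since $1/f$ grows polynomially, \eqref{eq:null} holds as before. For $0\le x\le t_n$ we have $0\le x-T(x)\le t_n$. For $x>t_n$, split the numerator of $\E(\kappa\mid x)$ at $\kappa=1/2$. Lemma~\ref{lem:ig} with $k=1$ and \eqref{eq:D2} give
\[
x-T(x)\le\frac{x\{f(x/\sqrt2)+C\tau_n^{2a}x^{-2a-3}\}}{D(x)}\le C\{x(t_n/x)^p+x^{-1}\}\le Ct_n .
\]
As $T$ is odd, it follows that $R_n(\hat\theta)\le q_n(S^{1/2}+Ct_n)^2+o(q_n)$.

\emph{Lower bound.} For $x\ge1$, Lemma~\ref{lem:ig} with $k=0$ and \eqref{eq:D1} give
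\[
\PP(\kappa<1/2\mid x)\le C\tau_n^{2a}x^{-2a-1}/f(x)\le C(x/t_n)^p .
\]
Fix $\delta>0$ so that the right side is at most $1/2$ for $x\le2\delta t_n$. For $1\le x\le2\delta t_n$ we then have $\E(\kappa\mid x)\ge1/4$, that is, $T(x)\le3x/4$. Let $q_n$ of the means equal $\mu=\delta t_n$, and let the others be zero. For each nonzero mean, the event $|e_i|\le\mu/6$ has probability at least $1-36S/\mu^2$. On it $\hat\theta_i\le7\mu/8$ once $n$ is large. Hence $R_n(\hat\theta)\ge(1-o(1))q_n\delta^2t_n^2/64$.
\end{proof}

\section{Final Remarks}\label{sec:final}

For the tuning of BG1 under the exponential prior, condition \eqref{eq:r} reads $a>1/4$, and it cannot be dropped from \eqref{eq:exact}. Indeed, keeping only the event $1\le\lambda^2\tau^2\le2$ in \eqref{eq:bayes} and using $D\le1$ gives $|T(x)|\ge c\tau^{2a}|x|$ for $|x|\le1$. At $\theta_0=0$ and unit variances, the risk is therefore at least $cn\tau_n^{4a}$. This is of larger order than $q_n\ell_n^2$ whenever $a<1/4$, and also when $a=1/4$ and $\epsilon_n=-\ell_n^{-1/2}$.

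We have dealt only with the risk of the posterior mean. Our counterexamples do not affect the contraction results of BG1, which assume bounded means, or those of BG2.

The loss in rate has a simple cause. When each coordinate has its own variance, the posterior can attribute a large observation to a large variance, and so it continues to shrink well beyond the level $\ell_n^{1/2}$. Theorem~\ref{thm:repair} corrects this with an estimated common scale, but it uses $q_n$, as does $\tau_n$. It would be of interest to know whether hyperpriors on that scale and on $\tau$ give the same rate when $q_n$ is unknown.

\end{document}
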